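\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\title{Optimal Strong Order of the Time-Discrete Random Batch Method with Position-Guided Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
On a finite time interval, the time-discrete random batch method approximates $N$ interacting particles in $\R^d$ with strong order $1/2$, uniformly in $N$. We keep its update formula and a fixed batch size, and ask how far a different choice of batches can raise this order. Batches chosen independently of the positions cannot raise it. We then let the batches depend on the past positions in one run, which is either the scheme itself or a standard random batch pilot run with the same noise, but not otherwise on the interaction force. For forces with $k\ge2$ bounded derivatives, the optimal worst-case order, uniformly in $N$, is $\min\{1,1/2+k/d\}$ up to a logarithmic factor. In particular it is $1$ for $d\le4$. The upper bound uses the pilot run and one biased swap per pair of batches. It assumes a drift with bounded first and second derivatives and initial positions with an exponential moment.
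\end{abstract}

\section{Introduction}
The cost of simulating an interacting particle system (IPS) is dominated by the pairwise forces. We consider $N$ particles in $\R^d$ obeying
\begin{equation}
\d X_t^i=\bigg(b(X_t^i)+\frac1{N-1}\sum_{j\ne i}K(X_t^i-X_t^j)\bigg)\d t+\sigma\,\d W_t^i,
\label{IPS}
\end{equation}
where $\sigma>0$ and the Wiener processes $W^i$ are independent of each other and of $X_0$. With time step $\tau$ and $t_n=n\tau$, the Euler--Maruyama scheme is
\begin{equation}
\tilde X_{n+1}^i=\tilde X_n^i+\bigg(b(\tilde X_n^i)+\frac1{N-1}\sum_{j\ne i}K(\tilde X_n^i-\tilde X_n^j)\bigg)\tau+\sigma(W^i_{t_{n+1}}-W^i_{t_n}).
\label{Euler}
\end{equation}
It has strong order one for smooth coefficients, and it evaluates $K$ about $N^2$ times per step.

A batch scheme needs only $N(p-1)$ evaluations. Fix $p\ge2$ and let $N$ be a multiple of $p$. At step $n$, choose a division $\D_n$ of $\{1,\dots,N\}$ into batches of size $p$. Write $j\sim_n i$ if $j\ne i$ lies in the batch of $i$, and set
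\begin{equation}
\tilde Y_{n+1}^i=\tilde Y_n^i+\bigg(b(\tilde Y_n^i)+\frac1{p-1}\sum_{j\sim_n i}K(\tilde Y_n^i-\tilde Y_n^j)\bigg)\tau+\sigma(W^i_{t_{n+1}}-W^i_{t_n}).
\label{batch}
\end{equation}
The Random Batch Method (RBM) of Jin, Li and Liu \cite{JLL1} takes the divisions independent and uniform. All dynamics below share the initial value $X_0$ and the Wiener processes, and the strong error on $[0,T]$ is
\begin{equation}
\Err=\max_{0\le n\le T/\tau}\frac1N\sum_{i=1}^N\E|X^i_{t_n}-\tilde Y_n^i|^2 .
\end{equation}

Building on \cite{JLL2}, Ye and Zhou \cite[Theorem 3.3]{YZ} proved $\Err\le C\tau$ for the RBM, with $C$ independent of $N$, when $b$ is Lipschitz and $K,\nabla K,\nabla^2K$ are bounded. This is strong order $1/2$. At the level of distributions, first order in $\tau$ has since been obtained under additional assumptions \cite{HJL,LWJ}. Other variants modify the force estimator by importance sampling, control variates or rescaling \cite{RBE,PZ,WWX}. For the trajectories of \eqref{batch} with fixed $p$, we know of no bound of order above $1/2$ that is uniform in $N$.

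The time discretization estimate in \cite{YZ} holds for every sequence of divisions, so the divisions are a free parameter of the method. This suggests two questions:
\begin{enumerate}
\item Can a better choice of divisions recover the half order lost by batching?
\item What is the best order that such a choice can reach?
\end{enumerate}
To make them precise, let $U$ be a random seed. Let the \emph{pilot} $Z_n$ be the solution of \eqref{batch} with independent uniform divisions. The seed, the divisions of the pilot and $(X_0,W)$ are mutually independent. A \emph{rule} is a sequence of measurable maps $r_n$, which may depend on every parameter of the problem except $K$. We call it
\begin{itemize}
\item \emph{position-blind} if $\D_n=r_n(U)$;
\item \emph{self-guided} if $\D_n=r_n(U,\tilde Y_0,\dots,\tilde Y_n)$;
\item \emph{pilot-guided} if $\D_n=r_n(U,Z_0,\dots,Z_n)$.
\end{itemize}
Position-blind rules include the RBM, round-robin schedules and random reshuffling. A guided rule sees the past positions in one run. It does not see the values of $K$ or the Wiener increments.

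For a force $K$ with bounded derivatives of orders $0,\dots,k$, where $k\ge2$, put
\begin{equation}
s=\min\Big\{1,\ \frac12+\frac kd\Big\}.
\end{equation}
Our main results are as follows. The constants may depend on $p$ and $T$, but not on $N$ or $\tau$.
\begin{enumerate}
\item \textbf{(Theorem \ref{thm:upper}) A pilot-guided rule has strong order $s$, up to a logarithmic factor.}

If $\nabla b$ and $\nabla^2b$ are bounded and the initial positions have a bounded exponential moment, an explicit rule satisfies, for every $N$ and all $\tau\le e^{-3}$,
\[
\Err\le C\tau^{2s}\log^{2d+3}(1/\tau).
\]
For the class of forces in \cite{YZ} we have $k=2$, and the order is one in dimensions $d\le4$.

\item \textbf{(Theorem \ref{thm:blind}) Position-blind rules have order at most $1/2$.}

There is one smooth model in which every such rule has $\Err\ge c\tau$ for all $N\ge C/\tau$.

\item \textbf{(Theorem \ref{thm:lower}, Corollary \ref{cor:optimal}) No guided rule has worst-case order above $s$.}

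If $d>2k$, $\tau$ is small and $C/\tau\le N\le\tau^{-1-2k/d}$, then every self-guided or pilot-guided rule has $\Err\ge c\tau^{2s}$ for some force in the class. If $d\le2k$, the same lower bound comes from the time discretization.
\end{enumerate}
So among these rules the exponent $1/2$ of \cite{YZ} can be improved in every dimension, but it is the best exponent valid in all dimensions.

Section 2 constructs the rule and proves the main lemma. Section 3 derives the upper bound, and Section 4 the lower bounds. Three auxiliary lemmas are proved in the Appendix.

\section{Balancing batch divisions by biased swaps}
Encode the division $\D_n$ by the matrix
\begin{equation}
D_n^{ij}=\frac{\mathbf 1_{j\sim_n i}}{p-1}-\frac1{N-1}\quad(i\ne j),\qquad D_n^{ii}=0.
\end{equation}
The force error accumulated by particle $i$ is $\tau$ times a sum of the form $\sum_{m<n}\sum_jD_m^{ij}F_m^{ij}$. For independent divisions this sum is typically of size $\sqrt n$. We want to keep all $N$ sums much smaller, without knowing $F$.

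\subsection{A review of related ideas}
For a single sum of vectors with free signs, the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS} biases each sign linearly against the current sum. Dwivedi and Mackey \cite{DM} run such a walk in a reproducing kernel Hilbert space, which balances many integrands at once. Online thinning \cite{DFGR} shows that two candidates per step suffice to reduce discrepancy substantially. Balancing has also been used to order data in stochastic gradient descent \cite{GraB}, and sorting by position to reduce variance in Markov chain simulation \cite{LLT}. Our feedback comes from \cite{ALS,DM,DFGR}. The energy inequality \eqref{energy} below is the one behind the worst-case analysis of the least mean squares algorithm \cite{CLW}.

Two features of \eqref{batch} require new arguments. First, a particle cannot choose its partners freely, because the choices must form a partition and each choice affects the sums of other particles. We use swaps between two batches, whose covariance is a multiple of the identity on the space of all possible errors. Second, the estimate must be uniform in $N$, so a union bound cannot exclude the event that some feedback saturates. We control saturation through the nonexpansiveness of the mean update.

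\subsection{The swap rule}
Throughout this section $N\ge2p$, and $c,C$ are positive constants depending only on $p$. For $N\times N$ matrices, $\ip gh$ and $|g|$ denote the Frobenius inner product and norm, and $|g|_\infty=\max|g^{ij}|$. Let $\M$ be the space of symmetric matrices with zero diagonal and zero row sums, and let $\Pi$ be the orthogonal projection onto $\M$. Note that $D_n\in\M$.

Let $H$ be a finite-dimensional real Hilbert space of functions on $\R^d$, with reproducing kernel $\kappa(z-z')$ and $\kappa(0)=1$. Thus $|f(z)|\le\|f\|_H$ for $f\in H$. Fix a gain $0<\lambda\le1/8$, and write $[y]=\max\{-1,\min\{y,1\}\}$.

Each particle carries a function $S_n^i\in H$, with $S_0^i=0$. Given the guide positions $Z_n$, step $n$ of the \emph{swap rule} is as follows.
\begin{enumerate}
\item Shuffle the indices uniformly and cut the list into $G=\lfloor N/(2p)\rfloor$ blocks of length $2p$. If $p$ indices remain, they form a batch.
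\item Read each block as $(a,a',I,J)$, with two single indices $a,a'$ and two sets $I,J$ of size $p-1$. With $e_a$ the coordinate vectors of $\R^N$, put
\[
V=\frac{(e_a-e_{a'})(\mathbf 1_I-\mathbf 1_J)^\top+(\mathbf 1_I-\mathbf 1_J)(e_a-e_{a'})^\top}{2(p-1)},\qquad
y=\lambda\sum_{i,j}V^{ij}S_n^i(Z_n^i-Z_n^j).
\]
Independently for each block, use the batches $I\cup\{a\}$ and $J\cup\{a'\}$ with probability $(1-[y])/2$. Otherwise use $I\cup\{a'\}$ and $J\cup\{a\}$.
\item Set $S_{n+1}^i=S_n^i+\sum_jD_n^{ij}\,\kappa\big(\cdot-(Z_n^i-Z_n^j)\big)$.
\end{enumerate}
The value $S_n^i(z)$ is a smoothed count of the surplus of partners that particle $i$ has met at displacement $z$. The coin favors the option that reduces these surpluses. Fair coins would give the RBM.

The matrix $V\in\M$ is half the difference between the two options. We write $\E_V$ for the average over the matrix $V$ of a uniformly random block.

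\begin{lemma}\label{lem:cov}
Let $\mu=4G/((p-1)(N-3))$. Then $p^{-2}\le\mu\le4$, and for every matrix $g$,
\begin{equation}
G\,\E_V\big[V\ip Vg\big]=\frac\mu N\,\Pi g,\qquad |\Pi g|_\infty\le6|g|_\infty.
\label{cov}
\end{equation}
\end{lemma}

For the rest of this section the guide $(Z_n)$ is deterministic. Let $\F_n$ be generated by the shuffles and coins before step $n$, and put $\Xi_n=D_n-\E[D_n\mid\F_n]$.

\begin{lemma}\label{lem:mgf}
For deterministic $g\in\M$ and $|t|\,|g|_\infty\le c$,
\begin{equation}
\E\big[\ip g{\Xi_n}^2\mid\F_n\big]\le\frac{C|g|^2}N,\qquad
\E\big[e^{t\ip g{\Xi_n}}\mid\F_n\big]\le\exp\Big(\frac{Ct^2|g|^2}N\Big).
\end{equation}
\end{lemma}
Both lemmas are proved in the Appendix.

\subsection{Main lemma for the accumulated batch error}
The next lemma says that the part of an array $F$ described by a function in $H$ does not accumulate in time. The remainder accumulates as it would under independent divisions. The rule knows neither $F$ nor the function.

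\begin{lemma}\label{lem:main}
Run the swap rule with a deterministic guide. For every $n\ge1$, every $f\in H$ and every deterministic real array with $|F_m^{ij}|\le F_*$,
\begin{equation}
\frac1N\sum_{i=1}^N\E\bigg|\sum_{m<n}\sum_jD_m^{ij}F_m^{ij}\bigg|^2
\le C\bigg(\frac{\|f\|_H^2}\lambda+\frac1{N^2}\sum_{m<n}\sum_{i\ne j}\big|F_m^{ij}-f(Z_m^i-Z_m^j)\big|^2+n^4e^{-c/\lambda}F_*^2\bigg).
\label{main}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a linear comparison process.}
Equip $H^N$ with the norm $\|u\|^2=\sum_i\|u^i\|_H^2$. Define $B_m:H^N\to\R^{N\times N}$ by $(B_mu)^{ij}=u^i(Z_m^i-Z_m^j)$ for $i\ne j$, with zero diagonal, and let $A_m=\Pi B_m$. Then
\[
|B_mu|_\infty\le\|u\|,\qquad |B_mu|^2\le N\|u\|^2,\qquad S_{m+1}=S_m+A_m^*D_m.
\]
Write $v_m=A_m^*V=B_m^*V$, so that $y=\lambda\ip{v_m}{S_m}$ in the rule. Two rows of $V$ have absolute sum $1$, and the other $2(p-1)$ nonzero rows have absolute sum $1/(p-1)$. Hence $\|v_m\|\le2$.

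Given the shuffle, $D_m$ is its average over fair coins plus a sum of terms $\pm V$, one per block, whose signs have means $-[y]$. The fair-coin average has mean zero over the shuffle. Therefore
\begin{equation}
\E[D_m\mid\F_m]=-G\,\E_V\big[V\,[\lambda\ip{v_m}{S_m}]\big].
\label{drift}
\end{equation}
Without the truncation $[\cdot]$, this would equal $-\eta A_mS_m$ by \eqref{cov}, where
\[
\eta=\lambda\mu/N,\qquad \eta\|A_m\|^2\le\lambda\mu\le1/2.
\]
We thus define a linear process driven by the actual noise $\Xi_m$:
\begin{equation}
\bar D_m=\Xi_m-\eta A_m\bar S_m,\qquad \bar S_{m+1}=\bar S_m+A_m^*\bar D_m,\qquad \bar S_0=0.
\end{equation}

\emph{Step 2: a backward recursion.}
Take deterministic $u\in H^N$ and $\rho_0,\dots,\rho_{n-1}\in\M$. Starting from $u_n=u$, set
\[
w_m=A_mu_{m+1}+\rho_m,\qquad u_m=u_{m+1}-\eta A_m^*w_m.
\]
These are deterministic, and
\[
\ip{u_{m+1}}{\bar S_{m+1}}+\ip{\rho_m}{\bar D_m}=\ip{u_{m+1}}{\bar S_m}+\ip{w_m}{\bar D_m}=\ip{u_m}{\bar S_m}+\ip{w_m}{\Xi_m}.
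\]
Summing over $m$ gives
\begin{equation}
\ip u{\bar S_n}+\sum_{m<n}\ip{\rho_m}{\bar D_m}=\sum_{m<n}\ip{w_m}{\Xi_m},
\label{dual}
\end{equation}
whose right side is a sum of martingale differences. Moreover,
\begin{align}
\|u_m\|^2&=\|u_{m+1}\|^2-2\eta\ip{w_m-\rho_m}{w_m}+\eta^2\|A_m^*w_m\|^2\notag\\
&\le\|u_{m+1}\|^2-\frac\eta2|w_m|^2+\eta|\rho_m|^2.
\label{energy}
\end{align}
Consequently,
\begin{equation}
\frac1N\sum_{m<n}|w_m|^2\le\frac{2\|u\|^2}{\lambda\mu}+\frac2N\sum_{m<n}|\rho_m|^2.
\label{wsum}
\end{equation}

Fix $i$. Let $u$ have $f$ in its $i$-th component and zero elsewhere. Let $\rho_m$ be the projection onto $\M$ of the matrix whose only nonzero entries are $F_m^{ij}-f(Z_m^i-Z_m^j)$, $j\ne i$, in row $i$. Since $\bar D_m\in\M$, the left side of \eqref{dual} equals $\sum_{m<n}\sum_j\bar D_m^{ij}F_m^{ij}$. Apply Lemma \ref{lem:mgf} and \eqref{wsum}, and average over $i$. This proves \eqref{main} with $\bar D$ in place of $D$ and without the last term.

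\emph{Step 3: the linear process rarely saturates.}
Fix a value of $V$, and apply Step 2 with $u=v_n$ and $\rho_m=0$. By \eqref{energy}, $\|u_m\|\le2$, so $|w_m|_\infty\le12$ by Lemma \ref{lem:cov}. Lemma \ref{lem:mgf}, \eqref{dual} and \eqref{wsum} give constants $c_1,C_1>0$ such that
\[
\E\exp\big(t\ip{v_n}{\bar S_n}\big)\le\exp(C_1t^2/\lambda),\qquad |t|\le c_1.
\]
With $t=\min\{c_1,1/(2C_1)\}$, Markov's inequality yields
\[
\mathbb P\big(\lambda|\ip{v_n}{\bar S_n}|\ge x\big)\le2e^{-tx/(2\lambda)},\qquad x\ge1.
\]
This holds for every $n$ and every value of $V$. Hence the nonnegative variables $x_m$ defined by $x_m^2=\E_V(\lambda|\ip{v_m}{\bar S_m}|-1)_+^2$ satisfy
\begin{equation}
\E x_m^2\le Ce^{-c/\lambda}.
\label{rare}
\end{equation}

\emph{Step 4: comparison with the actual process.}
For any real function $\varphi$ of $V$, the Cauchy--Schwarz inequality and \eqref{cov} give
\begin{equation}
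\big|G\,\E_V[V\varphi]\big|\le\sqrt{\mu G/N}\,(\E_V\varphi^2)^{1/2}\le(\E_V\varphi^2)^{1/2}.
\label{CS}
\end{equation}
By \eqref{drift}, $S_{m+1}=\mathcal T_m(S_m)+A_m^*\Xi_m$, where
\[
\mathcal T_m(S)=S-G\,\E_V\big[v_m\,[\lambda\ip{v_m}S]\big].
\]
The truncation is nondecreasing and $1$-Lipschitz. Thus $\mathcal T_m(S)-\mathcal T_m(S')=(\mathrm{Id}-Q)(S-S')$, where $Q=\lambda G\,\E_V[\vartheta\,v_m\otimes v_m]$ for some function $\vartheta$ of $V$ with values in $[0,1]$. As $0\preceq Q\preceq\eta A_m^*A_m\preceq\frac12\mathrm{Id}$, the map $\mathcal T_m$ is nonexpansive.

By \eqref{CS}, $\mathcal T_m(\bar S_m)$ differs from $\bar S_m-\eta A_m^*A_m\bar S_m$ by at most $\sqrt N x_m$ in norm. The two processes have the same noise, so
\[
\|S_m-\bar S_m\|\le\sqrt N\sum_{l<m}x_l.
\]
Also,
\[
D_m-\bar D_m=-G\,\E_V\Big[V\big([\lambda\ip{v_m}{S_m}]-\lambda\ip{v_m}{\bar S_m}\big)\Big],
\]
and $G\,\E_V\ip{v_m}S^2\le\mu\|S\|^2$ for all $S$ by \eqref{cov}. Using \eqref{CS} again and $G\ge N/(3p)$, we obtain
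\[
|D_m-\bar D_m|\le x_m+\lambda\sqrt{\mu/G}\,\|S_m-\bar S_m\|\le C\sum_{l\le m}x_l.
\]
Finally, by the Cauchy--Schwarz inequality and \eqref{rare},
\[
\frac1N\sum_i\E\bigg|\sum_{m<n}\sum_j(D_m^{ij}-\bar D_m^{ij})F_m^{ij}\bigg|^2\le nF_*^2\sum_{m<n}\E|D_m-\bar D_m|^2\le Cn^4e^{-c/\lambda}F_*^2.
\]
Together with Step 2, this proves \eqref{main}.
\end{proof}

\section{Error analysis of the pilot-guided scheme}
We separate the time discretization from the batch error, and then apply Lemma \ref{lem:main} to the latter.

\begin{assumption}\label{ass}
Let $k\ge2$ be an integer and $L_0,L_1>0$. The forces $b\in C^2$ and $K\in C^k$ satisfy, for all $x\in\R^d$,
\[
\max\{|b(0)|,|\nabla b(x)|,|\nabla^2b(x)|\}\le L_0,\qquad \max_{0\le r\le k}|\nabla^rK(x)|\le L_1,
\]
where derivatives are measured in the operator norm.
\end{assumption}
For $k=2$ this is Assumption 3.1 of \cite{YZ}, together with $C^2$ regularity and a bound on $\nabla^2b$. That bound is used only in Lemma \ref{lem:Euler}.

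\subsection{Reduction to the accumulated batch error}
For a random $x\in\R^{Nd}$, write $\|x\|_N^2=N^{-1}\sum_i\E|x^i|^2$. Denote the interaction forces in \eqref{IPS} and \eqref{batch} by
\[
\gamma^i(x)=\frac1{N-1}\sum_{j\ne i}K(x^i-x^j),\qquad \gamma_n^i(x)=\frac1{p-1}\sum_{j\sim_ni}K(x^i-x^j).
\]
The weights are doubly stochastic in both cases. So, however $\D_n$ is chosen,
\begin{equation}
\max\big\{\|\gamma(x)-\gamma(x')\|_N,\ \|\gamma_n(x)-\gamma_n(x')\|_N\big\}\le2\|\nabla K\|_\infty\|x-x'\|_N.
\label{Lip}
\end{equation}

\begin{lemma}\label{lem:Euler}
Under Assumption \ref{ass}, if $\|X_0\|_N^2\le M_2$, then $\max_{n\le T/\tau}\|X_{t_n}-\tilde X_n\|_N\le C\tau$, with $C=C(d,L_0,L_1,M_2,T,\sigma)$.
\end{lemma}
This is the classical first-order estimate for additive noise. The Appendix checks its uniformity in $N$.

\begin{lemma}\label{lem:reduce}
Under Assumption \ref{ass}, let $\Delta_n^i=\tau\sum_{m<n}\sum_jD_m^{ij}K(\tilde X_m^i-\tilde X_m^j)$. For any rule,
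\begin{equation}
\max_{n\le T/\tau}\|\tilde Y_n-\tilde X_n\|_N\le e^{(L_0+2L_1)T}\max_{n\le T/\tau}\|\Delta_n\|_N.
\label{reduce}
\end{equation}
In particular, the pilot satisfies
\begin{equation}
\max_{n\le T/\tau}\|Z_n-\tilde X_n\|_N\le2e^{(L_0+2L_1)T}\|K\|_\infty\sqrt{T\tau}.
\label{pilot}
\end{equation}
\end{lemma}
\begin{proof}
Subtracting \eqref{Euler} from \eqref{batch} gives
\[
\tilde Y_n^i-\tilde X_n^i=\Delta_n^i+\tau\sum_{m<n}\big(b(\tilde Y_m^i)-b(\tilde X_m^i)+\gamma_m^i(\tilde Y_m)-\gamma_m^i(\tilde X_m)\big).
\]
Now \eqref{Lip} and Gronwall's inequality give \eqref{reduce}. For independent uniform divisions, the summands of $\Delta_n^i$ are independent and centered given $\tilde X$, and each is bounded by $2\tau\|K\|_\infty$. This gives \eqref{pilot}.
\end{proof}

\subsection{Strong error in finite time}
For $\tau\le e^{-3}$, set
\begin{equation}
\ell=\log(1/\tau),\qquad \lambda=\ell^{-2},\qquad R=\ell^2,\qquad \Omega=\tau^{-1/\max\{d,2k\}},
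\label{param}
\end{equation}
and let $\Lambda=\{\omega\in R^{-1}\mathbb Z^d:|\omega|\le\Omega\}$. We take for $H$ the real trigonometric polynomials $f(z)=\sum_{\omega\in\Lambda}\hat f_\omega e^{\mathrm i\omega\cdot z}$, with
\begin{equation}
\|f\|_H^2=c_\Lambda\sum_{\omega\in\Lambda}(1+|\omega|)^d|\hat f_\omega|^2,\qquad c_\Lambda=\sum_{\omega\in\Lambda}(1+|\omega|)^{-d}\le C\ell^{2d+1}.
\label{H}
\end{equation}
Its reproducing kernel is $\kappa(z)=c_\Lambda^{-1}\sum_{\omega\in\Lambda}(1+|\omega|)^{-d}\cos(\omega\cdot z)$, and $\kappa(0)=1$. The resulting rule depends only on $d,k,N,p$ and $\tau$.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, suppose that $\max_i\E e^{|X_0^i|}\le M_0$ and $\tau\le e^{-3}$. Choose the divisions in \eqref{batch} by the swap rule with parameters \eqref{param}--\eqref{H}, guided by the pilot. Then for every multiple $N$ of $p$,
\begin{equation}
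\Err\le C\tau^{2s}\log^{2d+3}(1/\tau),\qquad s=\min\Big\{1,\frac12+\frac kd\Big\},
\end{equation}
where $C=C(d,k,p,L_0,L_1,M_0,T,\sigma)$.
\end{theorem}
\begin{proof}
If $N=p$, there is only one division, and Lemma \ref{lem:Euler} applies directly. Let $N\ge2p$, and let $g$ be one component of $K$.

We first approximate $g$ in $H$. Take a smooth $\chi$ equal to $1$ on $[-1,1]^d$ and supported in $(-\pi,\pi)^d$. Let $\tilde g$ be the $2\pi R$-periodic extension of $g\,\chi(\cdot/R)$. Its derivatives up to order $k$ are bounded by $C$, so Parseval's identity gives
\[
\sum_{\omega\in R^{-1}\mathbb Z^d}(1+|\omega|)^{2k}|\hat g_\omega|^2\le C
\]
for its Fourier coefficients $\hat g_\omega$. Take an even smooth $\zeta:\R^d\to[0,1]$, equal to $1$ near the origin and supported in the unit ball. Define $f\in H$ by $\hat f_\omega=\zeta(\omega/\Omega)\hat g_\omega$.

Then $f$ is the convolution of $\tilde g$ with a Schwartz function at scale $1/\Omega$, whose integral is one and whose higher moments vanish. Taylor's formula gives $\|f-\tilde g\|_\infty\le C\Omega^{-k}$. Hence
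\begin{equation}
\|f\|_H^2\le C\ell^{2d+1}\Omega^{(d-2k)_+},\qquad |f(z)-g(z)|\le C\Omega^{-k}+C\mathbf 1_{|z|>R}.
\label{approx}
\end{equation}

Next put $F_m^{ij}=g(\tilde X_m^i-\tilde X_m^j)$. We have
\[
|F_m^{ij}-f(Z_m^i-Z_m^j)|\le L_1|\tilde X_m^i-Z_m^i|+L_1|\tilde X_m^j-Z_m^j|+C\Omega^{-k}+C\mathbf 1_{|Z_m^i-Z_m^j|>R}.
\]
Since $K$ is bounded and $b$ has linear growth, Gronwall's inequality gives $|Z_m^i|\le C(1+|X_0^i|+\sup_{t\le T}|W_t^i|)$ for $m\le T/\tau$. So the event in the last term has probability at most $Ce^{-cR}\le C\tau$. With \eqref{pilot}, we get
\begin{equation}
\frac1{N^2}\sum_{i\ne j}\E|F_m^{ij}-f(Z_m^i-Z_m^j)|^2\le C(\tau+\Omega^{-2k}).
\label{resid}
\end{equation}

Condition on $X_0$, $W$ and the divisions of the pilot. Then $Z$ and $F$ are deterministic, while the shuffles and coins of the swap rule keep their law. Apply Lemma \ref{lem:main} to each component, take expectations, and use \eqref{approx} and \eqref{resid}. For $n\le T/\tau$,
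\begin{align*}
\|\Delta_n\|_N^2&\le C\tau^2\Big(\ell^{2d+3}\Omega^{(d-2k)_+}+\tau^{-1}(\tau+\Omega^{-2k})+\tau^{-4}e^{-c\ell^2}\Big)\\
&\le C\ell^{2d+3}\tau^2\Omega^{(d-2k)_+}+C\tau\Omega^{-2k}.
\end{align*}
By \eqref{param}, both $\tau^2\Omega^{(d-2k)_+}$ and $\tau\Omega^{-2k}$ equal $\tau^{2s}$. Lemmas \ref{lem:Euler} and \ref{lem:reduce} complete the proof.
\end{proof}

The bound passes to the mean-field limit. For i.i.d.\ initial positions, let $\bar X^i$ solve the McKean--Vlasov equation
\[
\d\bar X_t^i=\big(b+K*\mathrm{Law}(\bar X_t^i)\big)(\bar X_t^i)\,\d t+\sigma\,\d W_t^i,\qquad \bar X_0^i=X_0^i.
\]
McKean's estimate, as stated in \cite[Theorem 4.1]{YZ}, gives $\sup_{t\le T}\|X_t-\bar X_t\|_N^2\le C/N$ under Assumption \ref{ass}. The triangle inequality then yields the following.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:upper}, with i.i.d.\ initial positions,
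\[
\max_{n\le T/\tau}\|\bar X_{t_n}-\tilde Y_n\|_N^2\le C\tau^{2s}\log^{2d+3}(1/\tau)+C/N.
\]
\end{corollary}

\begin{remark}\leavevmode
\begin{enumerate}
\item The pilot and the guided scheme advance together and use $2N(p-1)$ evaluations of $K$ per step. The pilot supplies positions that are independent of the coins, as Lemma \ref{lem:main} requires. Its error of order $\sqrt\tau$ enters only through the remainder \eqref{resid}, where it gains another factor $\sqrt\tau$.
\item The rule has an additional cost. Store each $S_n^i$ by its Fourier coefficients, and compute the sums $\sum_je^{-\mathrm i\omega\cdot Z_n^j}$ once per step. A step then takes $O(N|\Lambda|)$ operations, where $|\Lambda|\le C\ell^{2d}\tau^{-\min\{1,d/(2k)\}}$.
\item Let $d<2k$ and ignore logarithms. A root-mean-square error $\varepsilon$ then takes $O(N\varepsilon^{-1})$ force evaluations and $O(N\varepsilon^{-1-d/(2k)})$ operations in total. The RBM bound requires $O(N\varepsilon^{-2})$ of each. We make no comparison with methods that exploit a known expansion of $K$.
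\end{enumerate}
\end{remark}

\section{Lower bounds for batch rules}
In this section $n=\lfloor T/\tau\rfloor$, and $\xi_t^i=X_0^i+\sigma W_t^i$ are the free paths. The vector $\mathbf e$ is the first coordinate vector of $\R^d$. Constants may depend on $d,k,p,L_0,L_1,T$ and $\sigma$, but not on the rule.

\subsection{Position-blind rules}
We first check that any gain in order must use the positions.

\begin{theorem}\label{thm:blind}
Let $b=0$ and $K(z)=L_1\sin(z_1)\mathbf e$, and let the $X_0^i$ be independent and uniform on $[0,2\pi]^d$. There are $c,C>0$ such that every position-blind rule has $\Err\ge c\tau$ whenever $\tau\le T$ and $N\ge C/\tau$.
\end{theorem}
\begin{proof}
The initial phases are independent and uniform, so for $j,j'\ne i$,
\[
\E\big[K(\xi_t^i-\xi_t^j)\cdot K(\xi_{t'}^i-\xi_{t'}^{j'})\big]=\tfrac12L_1^2\,\delta_{jj'}\,e^{-\sigma^2|t-t'|}\ge0.
\]
Thus $\|\gamma(\xi_t)\|_N^2=L_1^2/(2(N-1))$, and Gronwall's inequality gives $\|X_t-\xi_t\|_N\le C'N^{-1/2}$ on $[0,T]$.

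Put $P=\tau\sum_{m<n}\gamma_m(\xi_{t_m})$. The divisions are independent of $\xi$, and all the covariances above are nonnegative. Keeping only the terms with equal times gives $\|P\|_N^2\ge L_1^2n\tau^2/(2(p-1))$. By \eqref{batch} and \eqref{Lip},
\[
\|P\|_N\le(1+2L_1T)\max_{m\le n}\|\tilde Y_m-\xi_{t_m}\|_N.
\]
Hence $\Err^{1/2}\ge c'\sqrt\tau-C'N^{-1/2}$, which proves the claim.
\end{proof}

\subsection{Guided rules}
A particle meets at most $(p-1)n$ relative displacements, so small bumps can be hidden between them. This is Bakhvalov's argument for randomized integration \cite{Bakhvalov}. It does not apply directly, because the bumps move the particles and a guided rule might learn them from the positions. We bound this information by the integration by parts behind the van Trees inequality \cite{GL}.

\begin{theorem}\label{thm:lower}
Let $d>2k$ with $k\ge2$, let $b=0$, and let the $X_0^i$ be independent standard Gaussian vectors. There are $c,C,\tau_0>0$ with the following property. If $\tau\le\tau_0$ and $N$ is a multiple of $p$ with
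\[
C/\tau\le N\le\tau^{-1-2k/d},
\]
then for every self-guided or pilot-guided rule there is a force $K$ satisfying Assumption \ref{ass} for which $\Err\ge c\,\tau^{1+2k/d}$.
\end{theorem}

\begin{proof}
Let $O_m$ be the run observed by the rule, so that $O=\tilde Y$ or $O=Z$.

\emph{Step 1: a random force.}
For a constant $A$ to be chosen, let $1/h=\lceil(An)^{1/d}\rceil$ and $M=h^{-d}$. Then $An\le M\le2^dAn$. We require $N\ge M+1$, which is ensured by $N\ge C/\tau$.

Tile $[0,1]^d$ by $M$ cubes of side $h$, with centers $z_\alpha$. Take a smooth $\psi$ with $0\le\psi\le1$, equal to $1$ on $[-\frac14,\frac14]^d$ and supported in $(-\frac12,\frac12)^d$. Put $\psi_\alpha(z)=\psi((z-z_\alpha)/h)$ and
\[
K_\theta=a\,h^k\sum_{\alpha=1}^M\theta_\alpha\psi_\alpha\,\mathbf e,\qquad \theta\in[-1,1]^M.
\]
The supports are disjoint. For a small constant $a>0$, every $K_\theta$ therefore satisfies Assumption \ref{ass}, with $\|K_\theta\|_\infty\le ah^k$ and $\|\nabla K_\theta\|_\infty\le Ch^{k-1}$.

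Draw the $\theta_\alpha$ independently of each other and of all other randomness, with density $q(x)=\cos^2(\pi x/2)$ on $[-1,1]$. From now on, $\E$ and $\|\cdot\|_N$ include the average over $\theta$. Define the batch error along the observed run by
\[
P^i=\tau\sum_{m<n}\sum_jD_m^{ij}K_\theta(O_m^i-O_m^j)=ah^k\ip{\beta}{\theta}\,\mathbf e,\qquad
\beta_\alpha=\tau\sum_{m<n}\sum_jD_m^{ij}\psi_\alpha(O_m^i-O_m^j).
\]
In Steps 2 and 3 the index $i$ is fixed.

\emph{Step 2: the missed cubes carry a fixed mass.}
Let $w_\alpha=1$ if $\psi_\alpha(O_m^i-O_m^j)=0$ for all $m<n$ and all $j\sim_mi$, and let $w_\alpha=0$ otherwise. At most $(p-1)n$ of the $w_\alpha$ vanish. With
\[
\nu_\alpha=\frac\tau{N-1}\sum_{m<n}\sum_{j\ne i}\psi_\alpha(O_m^i-O_m^j),
\]
the Cauchy--Schwarz inequality gives
\begin{equation}
-\ip\beta w=\sum_\alpha w_\alpha\nu_\alpha\ge\sum_\alpha\nu_\alpha-\Big((p-1)n\sum_\alpha\nu_\alpha^2\Big)^{1/2}.
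\label{missed}
\end{equation}
Since $k\ge2$, for small $\tau$ we have $|O_m^j-\xi_{t_m}^j|\le Tah^k\le h/16$ for all $j$ and $m\le n$. Therefore
\[
\mathbf 1\big\{|\xi^i_{t_m}-\xi^j_{t_m}-z_\alpha|_\infty\le h/8\big\}\le\psi_\alpha(O_m^i-O_m^j)\le\mathbf 1\big\{|\xi^i_{t_m}-\xi^j_{t_m}-z_\alpha|_\infty\le h\big\}.
\]
The density of $\xi_t^i-\xi_t^j$ is bounded below on $[0,1]^d$ for $t\le T$. So $\E\sum_\alpha\nu_\alpha\ge c_1>0$. Given $\xi^i_{t_m}$, the indicators on the right are independent in $j$, with means at most $(2h)^d$. Jensen's inequality in $m$ then gives
\[
\E\sum_\alpha\nu_\alpha^2\le T^2M\Big((2h)^{2d}+\frac{(2h)^d}{N-1}\Big)\le\frac{C_1}M.
\]
The constants $c_1,C_1$ do not depend on $A$. Taking $A=4C_1(p-1)/c_1^2$ in \eqref{missed}, we obtain
\begin{equation}
-\E\ip\beta w\ge c_1/2.
\label{mass}
\end{equation}

\emph{Step 3: the rule cannot learn enough about $\theta$.}
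Let $\mathcal O$ be generated by the seed, the observed run $O_0,\dots,O_n$ and the divisions used in that run. Both $\beta$ and $w$ are $\mathcal O$-measurable. Given the past, the current division and $\theta$, the next increment of $O$ is Gaussian, with covariance $\sigma^2\tau\,\mathrm{Id}$ and a mean that is linear in $\theta$. The mechanism choosing the divisions does not otherwise involve $\theta$. Hence the conditional density of $\theta$ given $\mathcal O$ has the form
\[
\varrho(\theta)\propto\exp\Big(\ip l\theta-\frac12\ip\theta{\mathcal I\theta}\Big)\prod_\alpha q(\theta_\alpha),
\]
where the vector $l$ and the matrix $\mathcal I$ are $\mathcal O$-measurable.

The quadratic form $\ip w{\mathcal Iw}$ is $\tau/\sigma^2$ times a sum of $nN$ squared batch averages of $K_w$. Since $\|K_w\|_\infty\le ah^k$ and $N\le\tau^{-1-2k/d}$,
\[
0\le\ip w{\mathcal Iw}\le\sigma^{-2}Ta^2h^{2k}N\le CM.
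\]
Both $\varrho$ and $\nabla\varrho$ vanish on the boundary of $[-1,1]^M$. Let $\Sigma=\ip w{\nabla\log\varrho(\theta)}$. Integrating by parts conditionally on $\mathcal O$, and then taking expectations, gives
\[
\E\big[\ip\beta\theta\,\Sigma\big]=-\E\ip\beta w,\qquad
\E\Sigma^2=\E\ip w{\mathcal Iw}+\sum_\alpha\E\Big[w_\alpha^2\frac{\pi^2}{2q(\theta_\alpha)}\Big]\le CM+\pi^2M.
\]
Here we used $-(\log q)''=\pi^2/(2q)$, $w_\alpha^2\le1$ and $\E[1/q(\theta_\alpha)]=2$. By \eqref{mass} and the Cauchy--Schwarz inequality, $\E\ip\beta\theta^2\ge c/M$. This holds for every $i$, so
\begin{equation}
\|P\|_N\ge c\,h^k\sqrt\tau.
\label{Plower}
\end{equation}

\emph{Step 4: from the observed run to the strong error.}
Let $\delta=\max_{m\le n}\|\tilde Y_m-\tilde X_m\|_N$. Since $b=0$,
\[
\tilde Y_n-\tilde X_n=P+\tau\sum_{m<n}\big(\gamma_m(\tilde Y_m)-\gamma_m(O_m)\big)+\tau\sum_{m<n}\big(\gamma(O_m)-\gamma(\tilde X_m)\big).
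\]
By \eqref{Lip},
\[
\|P\|_N\le\delta+Ch^{k-1}\Big(\delta+\max_{m\le n}\|O_m-\tilde X_m\|_N\Big).
\]
The last maximum equals $\delta$ if $O=\tilde Y$. If $O=Z$, it is at most $Ch^k\sqrt\tau$ by \eqref{pilot}. As $h^{k-1}\to0$, in both cases \eqref{Plower} gives
\[
\delta\ge c\,h^k\sqrt\tau\ge c'\tau^{1/2+k/d}
\]
for small $\tau$. Lemma \ref{lem:Euler} holds uniformly in $\theta$, and $\tau=o(\tau^{1/2+k/d})$ because $d>2k$. So $\|X_{t_m}-\tilde Y_m\|_N^2\ge c\,\tau^{1+2k/d}$ for some $m\le n$. This is an average over $\theta$, so some $K_\theta$ satisfies the same bound.
\end{proof}

\subsection{The optimal order}
Take independent standard Gaussian initial positions, and define
\[
\Err_*(\tau)=\inf_{\text{rules}}\ \sup_{N,\,b,\,K}\Err.
\]
The infimum runs over self-guided and pilot-guided rules. The supremum runs over all multiples $N$ of $p$ and all forces satisfying Assumption \ref{ass}.

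\begin{corollary}\label{cor:optimal}
For every $d\ge1$, $k\ge2$ and $p\ge2$, and all sufficiently small $\tau$,
\[
c\,\tau^{2s}\le\Err_*(\tau)\le C\tau^{2s}\log^{2d+3}(1/\tau),\qquad s=\min\Big\{1,\frac12+\frac kd\Big\}.
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For $d>2k$, the lower bound is Theorem \ref{thm:lower}, whose range of $N$ contains a multiple of $p$ when $\tau$ is small.

For $d\le2k$, take $K=0$ and $b(x)=-L_0x$, so that the divisions play no role. The It\^o isometry gives
\[
\Err\ge\sigma^2\sum_{m<n}\int_{t_m}^{t_{m+1}}\Big(e^{-L_0(t_n-t)}-(1-L_0\tau)^{n-1-m}\Big)^2\d t\ge\frac{\sigma^2L_0^2e^{-2L_0T}}{12}\,n\tau^3\ge c\tau^2.
\]
The middle inequality holds because the function being squared has slope at least $L_0e^{-L_0T}$ on each interval.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item The force in Theorem \ref{thm:lower} depends on $\tau$, $N$ and the rule, as is usual in a minimax bound.
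\item The restrictions on the observations and on the size of $N$ enter in Step 3. The theorem does not cover rules that read values of $K$, or that observe both coupled runs. A restricted range of $N$ suffices for Corollary \ref{cor:optimal}, because the estimates in question are uniform in $N$.
\end{enumerate}
\end{remark}

\section{Conclusion}
The half order lost by the time-discrete RBM depends on how the batches are selected. With a fixed batch size and the same update formula, guidance by past positions raises the optimal worst-case strong order from $1/2$ to $\min\{1,1/2+k/d\}$, up to a logarithmic factor and under the hypotheses of Corollary \ref{cor:optimal}. We have not determined whether the logarithm is necessary, or whether a self-guided rule attains this order without a pilot.

\appendix
\section{Additional proofs for Sections 2 and 3}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
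The bounds on $\mu$ follow from $N/(3p)\le G\le N/(2p)$ and $N\ge4$. Since $V\in\M$, by polarization it suffices to compute $\E_V\ip Vg^2$ for $g\in\M$.

Fix $a,a'$ and put $x_j=g^{aj}-g^{a'j}$ for $j\notin\{a,a'\}$. These $N-2$ numbers sum to zero, and
\[
(p-1)\ip Vg=\sum_{j\in I}x_j-\sum_{j\in J}x_j.
\]
A uniformly sampled $x_j$ has variance $\varsigma^2=\sum_jx_j^2/(N-2)$. Two distinct samples have covariance $-\varsigma^2/(N-3)$. Thus the right side has conditional second moment $2(p-1)\sum_jx_j^2/(N-3)$.

Each column of $g$ sums to zero, so
\[
\sum_{a\ne a'}\ \sum_{j\notin\{a,a'\}}(g^{aj}-g^{a'j})^2=2(N-1)|g|^2.
\]
Averaging over the $N(N-1)$ pairs gives $\E_V\ip Vg^2=4|g|^2/((p-1)N(N-3))$, which is the first claim.

For the second claim we may assume that $g$ is symmetric with zero diagonal. Let $r_i$ be its row sums. For $i\ne j$,
\[
(\Pi g)^{ij}=g^{ij}-y_i-y_j,\qquad y_i=\frac1{N-2}\Big(r_i-\frac{\sum_lr_l}{2(N-1)}\Big).
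\]
Indeed, this matrix has zero row sums, and the subtracted part is orthogonal to $\M$. Since $N\ge4$, we have $|y_i|\le\frac52|g|_\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mgf}]
We use an inequality of Carlen--Lieb--Loss type \cite{CLL,BCLM}, and recall its heat flow proof. Let $\varpi$ be a uniform permutation of $\{1,\dots,N\}$. Let $\Phi_\Gamma>0$ depend only on the restriction of $\varpi$ to $\Gamma$, where the sets $\Gamma$ are disjoint. Then
\begin{equation}
\E\prod_\Gamma\Phi_\Gamma\le\prod_\Gamma(\E\Phi_\Gamma^2)^{1/2}.
\label{BL}
\end{equation}

To see this, put $\mathcal L\Phi(\varpi)=\sum_\iota(\Phi(\varpi\circ\iota)-\Phi(\varpi))$, where $\iota$ runs over all transpositions. Replacing $\varpi\circ\iota$ by $\iota\circ\varpi$ gives the same operator. So $\mathcal L$ preserves the functions of $\varpi|_\Gamma$.

Let $\Phi_{\Gamma,t}=(e^{t\mathcal L}\Phi_\Gamma^2)^{1/2}$ and $r_{\Gamma,\iota}=\Phi_{\Gamma,t}(\varpi\circ\iota)/\Phi_{\Gamma,t}(\varpi)$. For each $\iota$, at most two of these ratios differ from one. Hence $\frac12\sum_\Gamma(r_{\Gamma,\iota}^2-1)\ge\prod_\Gamma r_{\Gamma,\iota}-1$. With $\Psi_t=\prod_\Gamma\Phi_{\Gamma,t}$,
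\[
\frac{\d}{\d t}\E\Psi_t=\sum_\iota\E\Big[\Psi_t\,\frac12\sum_\Gamma(r_{\Gamma,\iota}^2-1)\Big]\ge\E\,\mathcal L\Psi_t=0.
\]
Letting $t\to\infty$ proves \eqref{BL}.

Now condition on $\F_n$. Let $\Gamma$ run over the sets of positions in the shuffled list that form the blocks, including the leftover batch if there is one. The entries of $g$ sum to zero, so $\ip g{D_n}=\sum_\Gamma f_\Gamma$. Here $f_\Gamma$ is the sum of $g^{ij}/(p-1)$ over the ordered pairs of partners in that block. It depends only on $\varpi|_\Gamma$ and on the independent uniform variable that decides the coin of the block. Whatever the bias of the coin,
\[
|f_\Gamma|\le\sum_{i,j\in\varpi(\Gamma)}|g^{ij}|,\qquad\text{so}\qquad |f_\Gamma|\le C|g|_\infty,\quad \E f_\Gamma^2\le C|g|^2/N^2.
\]
Average first over the coins, and then apply \eqref{BL} and Jensen's inequality. For $|t|\,|g|_\infty\le c$,
\[
\E e^{t\ip g{\Xi_n}}\le\prod_\Gamma\big(\E e^{2t(f_\Gamma-\E f_\Gamma)}\big)^{1/2}\le\exp\Big(2t^2\sum_\Gamma\E f_\Gamma^2\Big)\le\exp\Big(\frac{Ct^2|g|^2}N\Big),
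\]
where we used $e^x\le1+x+x^2$ for $|x|\le1$. The second moment bound follows by expanding at $t=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Euler}]
Let $b^i(x)=b(x^i)+\gamma^i(x)$. Its first and second derivatives in $x^i$ are bounded by $C$, and those in $x^j$, $j\ne i$, by $C/N$. If $\mathcal A$ is the generator of \eqref{IPS}, then
\[
\sum_j|\nabla_jb^i|^2\le C,\qquad |\mathcal Ab^i(x)|\le C\Big(1+|x^i|+\frac1N\sum_j|x^j|\Big).
\]
Also $\sup_{t\le T}\|X_t\|_N\le C$ by Gronwall's inequality. It\^o's formula gives
\[
\int_{t_m}^{t_{m+1}}\big(b^i(X_t)-b^i(X_{t_m})\big)\d t=\int_{t_m}^{t_{m+1}}(t_{m+1}-t)\Big(\mathcal Ab^i(X_t)\,\d t+\sigma\sum_j\nabla_jb^i(X_t)\,\d W_t^j\Big).
\]
Sum over $m<n$, where $n\le T/\tau$. The first part has $\|\cdot\|_N$-norm at most $C\tau$ by the triangle inequality, and so does the second by the It\^o isometry. With \eqref{Lip},
\[
\|X_{t_n}-\tilde X_n\|_N\le C\tau+(L_0+2L_1)\tau\sum_{m<n}\|X_{t_m}-\tilde X_m\|_N,
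\]
and the discrete Gronwall inequality finishes the proof.
\end{proof}

\end{document}
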